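# The Complexity of ε-Scaling without Broadbanding

Claude

*Autonomous unpublished manuscript*

The known polynomial bounds for the ε-relaxation method rely on one of two safeguards against small price rises: rounding the costs to multiples of ε, or widening the set of admissible arcs (broadbanding). We determine what happens under ε-scaling when neither is used. If every phase starts from exact complementary slackness, the method is still polynomial: under any node order, the iterations of a phase take $O(NA^2)$ time. On dense networks this bound is attained by the sweep implementation, with a suitable initial node list. Its worst case per phase is therefore $\Theta(N^5)$, against $O(N^3)$ with either safeguard. If only ε-complementary slackness is restored between phases, the method can take exponential time on seven nodes, although the admissible graph stays acyclic. Finally, the ε-scaled auction algorithm with unrounded costs can take $\Omega(N^3\log NC)$ time on problems with $O(N)$ arcs, under a fixed-priority bidding order, with or without push lists.

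*Key words:* Network flows, ε-relaxation, auction algorithm, scaling, lower bounds.

## 1. Introduction

Bertsekas and Eckstein [2] solve the minimum-cost flow problem in $O(N^3\log NC)$ time by the sweep implementation of ε-relaxation, and the assignment problem in $O(NA\log NC)$ time by the auction algorithm. Here $N$ and $A$ are the numbers of nodes and arcs, and $C$ is the largest absolute arc cost. Their analysis assumes that ε divides all costs and prices, which they arrange by truncating the costs in each phase. Goldberg and Tarjan [6] leave the costs alone and reduce ε, but they change the iteration by broadbanding.

It is natural to ask whether the bounds of [2] hold for the simplest combination, namely the original iteration applied to the original costs with a decreasing ε. The question matters beyond ε-relaxation. The auction code tested in [2] uses ε-scaling, and the bound $O(NA\log NC)$ is commonly quoted for the ε-scaled auction [1, 8].

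We show that neither bound extends. Without divisibility a price rise can be arbitrarily small compared with ε, so it is not even clear that ε-relaxation remains polynomial. We prove that it does, provided that each phase starts from exact complementary slackness. Our main result is an example showing that the sweep implementation can nevertheless lose a factor of order $N^2$, which is the most that our upper bound permits.

Section 2 states the algorithms and reviews earlier work. Section 3 proves the upper bound, and Section 4 gives the matching example. Section 5 shows that the way in which a phase is started decides between polynomial and exponential behavior. Section 6 treats the auction algorithm, and Section 7 lists what remains open.

## 2. History and overview

We consider the problem

$$\text{minimize}\sum_{(i,j)} a_{ij}f_{ij}\quad\text{subject to}\quad b_{ij}\le f_{ij}\le c_{ij},\qquad g_i=0\ \text{ for all } i,$$

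where $g_i=s_i+\sum_j f_{ji}-\sum_j f_{ij}$ is the *surplus* of node $i$ and $s_i$ is its supply. The data are integers and the problem is feasible. The network is connected and has no loops or parallel arcs.

### Links and slacks

An arc $(i,j)$ gives rise to two *links*:

- the link $i\to j$, of *length* $\varepsilon+a_{ij}$, which is *residual* if $f_{ij}<c_{ij}$;
- the link $j\to i$, of length $\varepsilon-a_{ij}$, which is residual if $f_{ij}>b_{ij}$.

Given prices $p$, a link $i\to j$ of length $\ell$ has *level* $p_j+\ell$ and *slack* $p_j+\ell-p_i$. The slacks of a link and its reverse add up to $2\varepsilon$. Around a cycle, the total slack equals the total length.

In these terms, ε-complementary slackness (ε-CS) says that every residual link has nonnegative slack. Exact complementary slackness says that every residual link has slack at least ε. A link is *admissible* if it is residual and has slack zero.

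### The up iteration and the sweep implementation

An *up iteration* at a node $i$ with $g_i>0$ repeats the following until $g_i=0$.

- If an admissible link leaves $i$, *push* along it the smaller of $g_i$ and its residual capacity. The push is *saturating* if the link ceases to be residual.
- Otherwise, raise $p_i$ to the least level of a residual link leaving $i$.

If no admissible link leaves $i$ at the end, one further *degenerate* price rise is optional. The iteration preserves ε-CS. With the push lists of [2], a push costs $O(1)$. A price rise scans the arcs incident to $i$ and costs $\Theta(d(i))$, where $d(i)$ is the degree of $i$.

The *sweep implementation* keeps the nodes in a list, whose initial order is arbitrary, and works in *cycles*. In a cycle every node has one turn, in list order, and performs an up iteration if its surplus is then positive. A node whose price rises moves to the head of the list, with effect from the next cycle. Thus, of two nodes, the one that rose more recently before the current cycle has the earlier turn.

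### Scaling

By *pure ε-scaling* we mean the following procedure. Start with $p=0$ and $f=b$. Run a phase of up iterations for each of $\varepsilon=C/2,C/4,\dots$, and stop after the first phase with $\varepsilon<1/N$. A phase ends when all surpluses are zero. The last flow is optimal [2, Proposition 1].

Each phase inherits the prices and flows of the previous one and begins with one of two restarts:

- The *full restart* saturates all residual links of slack less than ε. This is rule (37) of [2], and it establishes exact complementary slackness.
- The *minimal restart* saturates only the residual links of slack at most zero.

Both leave no admissible link, so the admissible graph is acyclic throughout the phase [2, Lemma 8]. We use the full restart except in Section 5.

### Earlier work

When ε divides the costs and prices, a phase has $O(N^2)$ price rises and the sweep implementation takes $O(N^3)$ time [2]. Broadbanding, which admits every residual link of slack less than ε, gives the same bounds for arbitrary costs, and $O(N^2A)$ time under any node order [6]. The extension of ε-relaxation to convex costs also uses a band [3].

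All of these analyses bound the number of price rises through a lower bound on their size. For pure ε-scaling that argument gives only a pseudopolynomial estimate. We know of no earlier polynomial bound for this method, and of no example on which a phase with the full restart needs more than cubic time.

Examples of flow looping and of price haggling without scaling appear in [2, Figs. 7 and 9], and auction price wars are discussed in [1]. Cheriyan and Maheshwari [5] gave tight examples for several preflow-push maximum flow algorithms. From examples of that kind we borrow the idea of cutting a large surplus into small pieces that cross a long path separately. A recent hard instance for a different auction algorithm, for unweighted matching, is given in [9].

Our lower bounds concern particular methods. The minimum-cost flow problem itself can be solved much faster by other means [4].

## 3. Basic complexity analysis

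Fix a phase that begins with the full restart, at prices $p^0$. The node order is arbitrary, and degenerate rises are allowed.

### The price bound

The first lemma is standard [2, 6]. We include the proof to make clear that it does not use divisibility.

**Lemma 1.** *Whenever $g_i>0$, we have $p_i-p_i^0\le 3(N-1)\varepsilon$.*

**Proof.** Some feasible flow $f^0$ satisfies $2\varepsilon$-CS with $p^0$: take the result of the previous phase, or any feasible flow in the first phase. Decomposing $f-f^0$ gives a simple path from $i$ to a node $k$ with $g_k<0$ that is residual for $f$ and whose reverse is residual for $f^0$. If $a$ is its cost, then

$$p_i-p_k\le a+(N-1)\varepsilon,\qquad p^0_k-p^0_i\le -a+2(N-1)\varepsilon .$$

Node $k$ has performed no iteration, so $p_k=p_k^0$. Add the two inequalities. □

### Walks of pushes

We cannot bound a single price rise from below. Instead we bound the total of the rises that a surplus meets before it returns to a node.

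**Lemma 2.** *At all times, every cycle of residual links has length at least $2\varepsilon$.*

**Proof.** At the start, a residual cycle has at least two links, each of slack at least ε. A cycle that becomes residual later does so through a push on the reverse of one of its links. That link then has slack $2\varepsilon$, and the others have nonnegative slack. The length of a cycle does not depend on the prices. □

Number the pushes and price rises consecutively, and let $p(t)$ denote the prices after operation $t$.

**Lemma 3.** *Let $t_0<t_1<\dots<t_k$, and suppose that operation $t_s$ is a push on a link $e_s$ from $i_{s-1}$ to $i_s$, for $s=1,\dots,k$. If $i_0,\dots,i_k$ are not all distinct, then*

$$\rho:=\sum_{s=1}^k\big[p_{i_{s-1}}(t_s)-p_{i_{s-1}}(t_{s-1})\big]\ge 2\varepsilon .$$

**Proof.** For $t_{r-1}\le t<t_r$, call $e_r,\dots,e_k$ the links *remaining* at time $t$. The length of $e_s$ is $p_{i_{s-1}}(t_s)-p_{i_s}(t_s)$. Hence the total slack of the remaining links at time $t$, whether or not they are residual, equals

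$$\big[p_{i_{r-1}}(t_r)-p_{i_{r-1}}(t)\big]+\sum_{s>r}\big[p_{i_{s-1}}(t_s)-p_{i_{s-1}}(t_{s-1})\big]+\big[p_{i_k}(t)-p_{i_k}(t_k)\big].$$

Since prices never fall, this is at most $\rho$.

Let $t\ge t_0$ be the first time at which all remaining links are residual. The time $t_k-1$ has this property, so $t$ exists. At time $t$ all remaining links have nonnegative slack.

If $t=t_0$, the remaining links contain a cycle, and Lemma 2 shows that their total slack is at least $2\varepsilon$. If $t>t_0$, some $e_s$ with $t_s\ge t$ was not residual at time $t-1$. Then $t_s\ne t$, so $e_s$ still remains at time $t$. It has just become residual and therefore has slack $2\varepsilon$. In both cases $\rho\ge2\varepsilon$. □

### Counting the operations

The count of saturating pushes below is that of [2, 6]. Following individual pieces of surplus is also a familiar device; compare the flow atoms of [7].

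**Proposition 1.** *In a phase of pure ε-scaling with the full restart, under any node order, each node performs $O(NA)$ pushes and price rises. The phase thus has $O(N^2A)$ operations, and they take $O(NA^2)$ time. Apart from node selection, the whole method takes $O(NA^2\log NC)$ time.*

**Proof.** Between two saturating pushes on a link there is a push on its reverse, after which the tail of the link must rise by at least $2\varepsilon$. By Lemma 1 there are at most $3NA$ saturating pushes in all.

Keep exactly one marker on each node of positive surplus. A nonsaturating push empties its node, and we move the marker along the link. We delete markers that become superfluous. A new marker is needed only after a saturating push, so at most $N+3NA$ markers ever exist.

Cut the walk of each marker into pieces, ending a piece as soon as a node repeats within it. Each marker has at most one unfinished piece. By Lemma 3, during a finished piece the nodes holding the marker rise by a total of at least $2\varepsilon$ while they hold it. No rise is counted for two pieces, and by Lemma 1 the rises at marked nodes total at most $3N^2\varepsilon$. So there are at most $3N^2/2$ finished pieces, and $O(NA)$ pieces in all.

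A piece leaves any given node at most once. Each node therefore performs $O(NA)$ pushes. A nondegenerate rise is immediately followed by a push from the same node, and a degenerate rise is immediately preceded by one. Each node thus also performs $O(NA)$ price rises. The time is $O(NA\sum_i d(i))=O(NA^2)$, and there are $O(\log NC)$ phases. □

In the sweep implementation, node selection adds at most $O(N)$ time per iteration. Since $A=O(N^2)$, a phase takes $O(N^5)$ time altogether.

## 4. A lower bound for the sweep implementation

We construct a problem whose first phase takes $\Omega(N^5)$ time. The network has three parts.

- A large surplus, the *runner*, makes $\Theta(N^2)$ laps of a *wheel*. The chords of the wheel fill and empty repeatedly, and so cut $\Theta(N^3)$ *packets* of two units off the runner, one at a time.
- The packets descend a path of $\Theta(N)$ nodes, the *track*.
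- A *counter* at the foot of the track offers each packet a slightly higher price than the one before. These increases travel up the track. Eventually each packet must raise $\Theta(N)$ track nodes, whose average degree is $\Theta(N)$.

### The network

We normalize the costs so that $\varepsilon=1$ and $C=2$. Let $K\ge8$ be a power of two, and put

$$\eta=\frac1K,\qquad\gamma=\frac1{16K^3},\qquad\delta=\frac1{64K^6},\qquad D=2-\eta,$$

$$m=20K,\quad n=m+1,\quad W=4K+1,\quad L=40K,\quad M=20K^3,\quad U=500K^5 .$$

Define a sequence $r$ of period $m$ by

$$r(1)=r(2)=1+2\eta,\qquad r(s)=\eta\quad(3\le s\le W),\qquad r(s)=2\eta\quad(W<s\le m).$$

Its sum over a period is $38+\eta$. Put $\ell_1=\ell_m=2\eta$, and $\ell_i=r(i+1)$ for $2\le i<m$.

Let $I$ be the set of multiples of 5 in $(5K,10K]$, and $J$ the set of multiples of 5 in $(15K,20K]$. Both sets have $K$ elements and lie in $[W,m]$. Moreover,

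$$W+1\le j-i\le m-W\qquad(i\in I,\ j\in J).\tag{1}$$

An *event* is a pair $(u,q)$ with $u\in I\cup J$ and $1\le q\le K$. Put

$$k(u,q)=qm+W-u,\qquad P(u,q)=2+2\eta(W-u)+q(38+\eta),\qquad h(u,q)=\lfloor P(u,q)\rfloor-4 .$$

The values $k(u,q)$ of different events differ by at least 5. Number the events $e=1,\dots,2K^2$ by increasing $k(u,q)$, that is, by increasing $q$ and then by decreasing $u$. In this order $P$ increases, so $h$ does not decrease. Also,

$$38q-34\le h(u,q)\le 38q,\qquad (2K^2+1)\gamma<\eta/4 .\tag{2}$$

The nodes are:

- the wheel nodes $w_1,\dots,w_n$ and an origin $o$;
- the track nodes $v_0,\dots,v_L$;
- the counter nodes $x_0,\dots,x_{K-1}$ and $y_0,\dots,y_{K-1}$;
- the sinks $z_0,\dots,z_{3K}$.

The arcs are listed below. All lower bounds are zero. A dash stands for the capacity $2U$, which is never reached in the part of the run that we follow.

| Arc | Range | Cost | Capacity |
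|---|---|---|---|
| $(w_{i+1},w_i)$ | $1\le i\le m$ | $1-\ell_i$ | – |
| $(w_n,w_1)$ | | $1$ | – |
| $(w_1,z_{3K})$ | | $0$ | $U+1$ |
| $(o,w_2)$ | | $0$ | $M$ |
| $(o,v_L)$ | | $2$ | – |
| *chord* $(w_i,w_j)$ | $i\in I,\ j\in J$ | $1+\eta/2$ | $2$ |
| *outlet* $(w_u,v_{h(u,q)})$ | event $(u,q)$, numbered $e$ | $P(u,q)-\lfloor P(u,q)\rfloor+e\gamma$ | $2K+2$ |
| $(v_h,v_{h-1})$ | $1\le h\le L$ | $0$ | – |
| $(v_0,x_i)$ | $0\le i<K$ | $i\delta$ | – |
| $(x_i,y_j)$ | $0\le i,j<K$ | $jK\delta$ | – |
| $(y_j,z_k)$ | $0\le j<K,\ 0\le k<3K$ | $kK^2\delta$ | $2K$ |
| $(y_j,z_{3K})$ | $0\le j<K$ | $3K^3\delta$ | – |

There is one exception: the arc $(y_0,z_0)$ has capacity $L+K+2$.

Node $w_n$ has supply $U$, node $o$ has supply $M+1$, and each track or counter node has supply 1. The other wheel nodes have supply 0. For $k<3K$, the demand of $z_k$ equals the total capacity of its arcs; these demands add up to at most $7K^3$. The sink $z_{3K}$ demands the balance, which exceeds $U+1$.

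The problem is feasible: send $U$ along $w_n,\dots,w_1,z_{3K}$, and send all other supplies through the track and the counter. We have $N=65K+4$ and $A=\Theta(K^2)$. All costs are multiples of $\delta$ in $[0,2]$, so the first restart leaves $f=0$.

We call $w_i\to w_{i+1}$ and $w_n\to w_1$ the *forward* links of the wheel. Their lengths are $\ell_i$ and 2. Their reverses are the *backward* links. The initial node list is

$$y_0,\dots,y_{K-1},\ x_0,\dots,x_{K-1},\ v_0,\dots,v_L,\ w_n,\dots,w_1,\ o,\ z_0,\dots,z_{3K}.$$

### The first two cycles

**Lemma 4.** *After two cycles, the only positive surplus is $M$, at $w_1$. The prices are*

$$p(w_1)=1,\qquad p(w_i)=2\quad(2\le i\le m),\qquad p(w_n)=3,\qquad p(o)=L+6,$$

$$p(v_h)=3+h,\qquad p(x_i)=2,\qquad p(y_0)=1+K^2\delta,\qquad p(y_j)=1\quad(j\ge1),\qquad p(z_k)=0 .$$

*Chords and outlets are empty, and the admissible arc leaving each $y_j$ carries one unit.*

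**Proof.** In the first cycle, each $y_j$ rises to 1 and pushes to $z_0$. Each $x_i$ rises to 2 and pushes to $y_0$. Node $v_0$ rises to 3 and pushes to $x_0$, and each further $v_h$ rises to $3+h$ and pushes to $v_{h-1}$.

Next, for $i=n,\dots,2$, node $w_i$ rises to $2-\ell_{i-1}$ and pushes $U$ units to $w_{i-1}$, because its other residual links have level at least 2. Node $w_1$ rises to 1 and pushes these units to $z_{3K}$. Finally $o$ saturates $(o,w_2)$, rises to $L+6$, and pushes its last unit to $v_L$.

In the second cycle the nodes other than the sinks come in the reverse order. The $M$ units at $w_2$ follow the forward links to $w_1$, raising $w_2,\dots,w_m$ to 2 and $w_n$ to 3. No other link competes: the backward link has level $3-2\eta$ at $w_2$ and slack 2 at the later nodes, and the chords and the link $w_2\to o$ have level above 2.

The units on the track and at $x_0$ then move to $y_0$ along admissible links. Node $y_0$ now holds $L+K+2$ units. It saturates $(y_0,z_0)$, rises by $K^2\delta$, and pushes one unit to $z_1$. □

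These $M$ units are the runner, and a *visit* is an iteration at the node that holds it. The visits of the second cycle form lap 0. Each later lap consists of visits to $w_1,\dots,w_n$. We follow the run to the end of lap $20K^2$.

### Nominal prices

Let $\pi_0(i)$ be the price of $w_i$ in Lemma 4, and put

$$\pi_k(i)=\pi_{k-1}(i)+r(i+k)\qquad(k\ge1).$$

We call $\pi_k(i)$ the *nominal price* of $w_i$ from its visit in lap $k$ until its next visit. The definitions of $r$ and $\ell_i$ give

$$\pi_k(i)=\pi_{k-1}(i+1)+\ell_i\quad(1\le i\le m),\qquad \pi_k(n)=\pi_k(1)+2 .\tag{3}$$

So the nominal prices are those obtained if each visit raises its node to the level of the forward link and nothing else happens.

For $s\ge W$ let $G(s)=\sum_{s'=W+1}^{s}(2\eta-r(s'))$. In each period $G$ falls by 2, climbs by $4K-1$ steps of size $\eta$, and then stays constant. Hence

$$G(s)=qD\qquad\text{if } qm+W\le s\le(q+1)m,\quad q\ge0,\tag{4a}$$

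$$G(s)\le qD-\eta\qquad\text{if } W\le s<qm+W,\quad q\ge1.\tag{4b}$$

For $W\le i\le m$ we have $\pi_k(i)=2+2\eta k-G(i+k)$. In particular, $\pi_{k(u,q)}(u)=P(u,q)$.

Consider a chord $(w_i,w_j)$. At nominal prices, the slack of each of its links just after the visit to that link's tail in lap $k$ is

$$S_k=\pi_{k-1}(j)+2+\eta/2-\pi_k(i)\qquad\text{for } w_i\to w_j,$$

$$S'_k=\pi_k(i)-\eta/2-\pi_k(j)\qquad\text{for } w_j\to w_i .$$

In the next lemma we use the formula for $k(u,q)$ for all integers $q\ge0$.

**Lemma 5.** *Let $q\ge1$ and $k\ge1$.*

(a) *If $k(i,q-1)<k\le k(j,q)$, then $S_k\ge\eta/2$. If $k=k(j,q)+1$, then $S_k=-\eta/2$.*

(b) *If $k(j,q)<k<k(i,q)$, then $S'_k\ge\eta/2$. If $k=k(i,q)$, then $S'_k=-\eta/2$.*

**Proof.** We have

$$S_k=D+G(i+k)-G(j+k-1)-\eta/2,\qquad S'_k=G(j+k)-G(i+k)-\eta/2 .$$

For the values of $k$ in (a), relations (1) and (4a) give $G(i+k)=(q-1)D$. Thus $S_k=qD-G(j+k-1)-\eta/2$. For the values in (b), they give $G(j+k)=qD$, and thus $S'_k=qD-G(i+k)-\eta/2$. In each case, apply (4b) to all values of $k$ but the last, and (4a) to the last. □

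### The wheel

The event $(u,q)$ *takes place* between the visits to $w_u$ in laps $k(u,q)$ and $k(u,q)+1$. The second of these is its *closing visit*. Different events do not overlap.

We analyze the wheel under the following hypothesis, which Lemma 7 will supply.

> (H) No flow is pushed into the wheel from outside it, the sinks have price zero, and $3+h\le p(v_h)<3+h+\gamma$ for all $h$.

**Lemma 6.** *From the third cycle on, and as long as* (H) *holds, the following statements are true.*

(a) *Every visit raises its node and ends with a nonsaturating push of the runner on the forward link. Between iterations, each wheel price exceeds its nominal value by an error in $[0,\eta/4)$.*

(b) *During the event $(u,q)$, the runner sheds one packet into $w_u$ along each of the $K$ chords at $w_u$. At its next turn, $w_u$ pushes that packet through the outlet of the event. The closing visit sheds one more packet, which saturates the outlet. The only other flow to leave the runner is one unit, pushed to $z_{3K}$ in lap 1.*

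(c) *A visit other than a closing visit is followed by the next visit exactly one cycle later. Successive packets are shed at least five cycles apart.*

**Proof.** We use induction on the iterations, and add the following assertion: all errors are below $e\gamma$ before event $e$ begins, and below $(e+1)\gamma$ during it. By (2), this gives the error bound in (a). By (H), the level of the outlet of event $e=(u,q)$ lies in

$$\big[P(u,q)+e\gamma,\ P(u,q)+(e+1)\gamma\big).\tag{5}$$

*Visits.* When the runner is at $w_i$ in lap $k$, the forward link has slack within $\eta/4$ of $r(i+k)$, by (3). This slack is positive and less than 2. We determine which other residual links have a lower level.

- The backward link has slack 2, since the runner has just arrived along its reverse.
- The link $w_2\to o$ has level $L+7$, whereas wheel prices stay below $38K+5$.
- The link $w_1\to z_{3K}$ takes one unit in lap 1 and is saturated from then on.
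- By (5) and the added assertion, an outlet lies above the forward link at every visit before its event. It lies below the forward link at the closing visit. It then has two units of capacity left, and it is saturated from then on.
- The level of a chord link, minus that of the forward link, is within $\eta/4$ of $S_k$ or $S'_k$. By Lemma 5, the initially empty chord $(w_i,w_j)$ is filled exactly in the laps $k(j,q)+1$, and emptied exactly in the laps $k(i,q)$, for $q\ge1$. These pushes fall in the events $(j,q)$ and $(i,q)$, respectively. Those with $q>K$ come after lap $20K^2$.

The runner therefore sheds exactly the flow stated in (b), which is less than $5K^3<M$ in total. The visited node rises to the level of its forward link, and by (3) it inherits the error of the next node. The forward push is nonsaturating because $(20K^2+1)M<U$.

*Packets.* Suppose $w_u$ holds a packet during event $e=(u,q)$. By (5), the outlet has slack less than $\eta/4$. The forward link has nominal slack $r(W+1)=2\eta$. The backward link has slack at least $1-3\eta$, since no forward link has slack above $1+3\eta$. A residual chord link leaving $w_u$ became residual during this event, so its slack exceeds $2-\eta/4$. Earlier outlets of $w_u$ are saturated, and later ones have level above $P(u,q)+38$.

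Thus the packet leaves by the outlet, in a nonsaturating push. By (5), the error at $w_u$ stays below $(e+1)\gamma$.

*Timing.* Consider a visit to a node $w$ that is not a closing visit, and let $w'$ be the next node on the wheel. No packet has raised $w$ since its previous visit. Hence $w'$ has risen more recently than $w$; for lap 1 this follows from the proof of Lemma 4. Whether that rise occurred in the current cycle or in an earlier one, $w'$ has already had its turn. The next visit therefore occurs in the next cycle.

Between two successive sheddings the runner makes at least five such moves, which proves (c). In particular, each packet leaves $w_u$ before the next packet or the runner arrives there. □

### The track and the counter

There are $T=2K^2(K+1)$ packets. Number them $\nu=0,\dots,T-1$ in the order in which they are shed, and let $v_{h_\nu}$ be the node at which packet $\nu$ enters the track. The sequence $h_\nu$ is nondecreasing.

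A packet is processed at its entry node at most two cycles after it is shed. By Lemma 6(c), successive packets are processed at their entry nodes at least three cycles apart. Define

$$\theta_0=0,\qquad\theta_\nu=\min\{\theta_{\nu-1}+1,\ h_\nu+1\}.$$

This sequence is also nondecreasing.

**Lemma 7.** *As long as the wheel behaves as in Lemma 6, hypothesis* (H) *holds. Each packet travels alone down the track and through the counter to a sink. Packet $\nu$ raises exactly those track nodes $v_h$ with $h<\theta_\nu$.*

**Proof.** We again use induction. We shall see that no track or counter node rises by more than $3K^3\delta<\gamma$ after the first cycle. A residual link that leaves such a node against the direction of its arc had slack 2 when the arc was last used. That use came after the node's iteration in the first cycle. Such links are therefore never chosen, and we may ignore them.

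*The counter.* Write $\nu=\mu K+i$ and $\mu+1=kK+j$, with $0\le i,j<K$. We claim that when packet $\nu$ is processed at $v_0$,

$$p(x_{i'})=\begin{cases}2+(\mu+1)K\delta,& i'<i,\\ 2+\mu K\delta,& i'\ge i,\end{cases}\qquad
p(y_{j'})=\begin{cases}1+(k+1)K^2\delta,& j'<j,\\ 1+kK^2\delta,& j'\ge j.\end{cases}$$

We also claim that $(y_j,z_k)$ carries $2i+1$ units, and that the admissible arc leaving every other $y_{j'}$ carries one unit. For $\nu=0$ this is Lemma 4.

In this state, the unique lowest link from $v_0$ leads to $x_i$ and has level $3+\nu\delta$. The unique lowest link from $x_i$ leads to $y_j$ and has level $2+(\mu+1)K\delta$. If $i<K-1$, node $y_j$ pushes the packet to $z_k$. If $i=K-1$, it saturates that arc with one unit, rises by $K^2\delta$, and pushes the other unit to $z_{k+1}$. This gives the claimed state for $\nu+1$, at most two cycles after the iteration at $v_0$.

Thus $v_0$ rises for every packet except the first. We have $T\le3K^3$ and $k+1\le2K+3<3K$. So the rises of $v_0$ and of the counter nodes are bounded as asserted, and no sink acquires positive surplus. Since $p(v_h)\le p(v_{h-1})+1$, the same bound holds along the track.

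*The track.* Let $h\ge1$. Every iteration at $v_h$ leaves the link $v_h\to v_{h-1}$ with slack zero. Its slack is therefore positive exactly when $v_{h-1}$ has risen more recently than $v_h$.

Suppose that packet $\nu$ is processed at $v_h$, and that the earlier packets passed $v_{h-1}$, if at all, in earlier cycles. If $h\le\theta_{\nu-1}$, then packet $\nu-1$ raised $v_{h-1}$ after the last iteration at $v_h$. If $h>\theta_{\nu-1}$, or if $\nu=0$, then no packet has raised $v_{h-1}$. Hence packet $\nu$ raises $v_h$ exactly when $h<\theta_\nu$.

The same comparison fixes the order of the two nodes in the current cycle. If the packet raises $v_h$, then $v_{h-1}$ has already had its turn, and the packet waits one cycle. Otherwise it moves on in the same cycle.

Packet $\nu$ starts at least three cycles after packet $\nu-1$, enters no lower, and waits wherever packet $\nu-1$ waited. By downward induction on $h$, it is at least three cycles behind at every node that both visit. This justifies the supposition above and shows that packets never merge. It also shows that each packet has left the counter before the next one is processed at $v_0$. □

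### The bound

**Proposition 2.** *For infinitely many $N$ there are a feasible problem, with $A=\Theta(N^2)$ and integer data of size $O(N^6)$, and an initial node list, with the following property. In the first phase of pure ε-scaling, the sweep implementation performs $\Omega(N^4)$ pushes and $\Omega(N^4)$ price rises, and takes $\Omega(N^5)$ time. This holds for every ordering of the push lists, with or without degenerate rises.*

*Consequently, with the full restart, the worst-case time of a phase of the sweep implementation is $\Theta(N^5)$.*

**Proof.** Multiply all costs by $1/\delta$. They become integers with $C=128K^6$, and the first phase is the run described above.

An iteration at a wheel node obeys Lemma 6 if (H) has held so far. An iteration at any other node obeys Lemma 7 if the wheel has obeyed Lemma 6 so far. By induction, both lemmas hold to the end of lap $20K^2$. The last event closes $K+3$ laps earlier, which leaves time for every packet to reach a sink.

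In this part of the run, the lowest residual link is always unique and every iteration ends with a nonsaturating push. So no tie is broken and no degenerate rise is possible.

By (2), packets of events with $q\ge K/2$ enter the track above $v_{10K}$. More than $10K$ packets have $q=K/2$. Hence $\theta_\nu>10K$ for each of the $K^2(K+1)$ packets with $q>K/2$. Each of them causes a price rise and a push at all of $v_0,\dots,v_{10K}$. This gives more than $10K^4$ operations of each kind.

By (2) again, the $K^2/2$ outlets with $q\le K/4$ end at these nodes. The price rises therefore inspect more than $K^5/2$ arcs in total. Since $N=65K+4$, the lower bounds follow. Other values of $N$ are covered by attaching nodes through arcs of capacity zero, and the upper bound was shown in Section 3. □

The two $\Omega(N^4)$ counts do not depend on data structures. A faster way of computing price rises could reduce the scanning time, but it could not restore the bound $O(N^3)$.

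## 5. Restart procedures

Under divisibility, the analysis in [2] needs only an acyclic initial admissible graph and a compatible node list. For that reason, [2, Section 5] also offers a restart that changes fewer flows. We now show that acyclicity is not enough for pure ε-scaling. The example is a relative of the flow looping in [2, Fig. 7], but here the loop is never admissible, and the algorithm creates it itself.

**Proposition 3.** *There are feasible problems with seven nodes, arbitrarily large $C$, and integer data of size $O(C)$, on which pure ε-scaling with the minimal restart performs $\Omega(C)$ operations under the sweep implementation with a suitable initial list.*

**Proof.** Let $U\ge8$ be an integer and $\delta=1/U$. The costs below are to be multiplied by $U$, so that $C=4U$. In the units of the table, the first two phases have $\varepsilon=2$ and $\varepsilon=1$.

| Arc | (4,3) | (3,2) | (2,1) | (4,1) | (4,5) | (5,3) | (6,4) | (1,7) | (3,7) | (5,7) |
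|---|---|---|---|---|---|---|---|---|---|---|
| Cost | $0$ | $2-2\delta$ | $2-2\delta$ | $4\delta$ | $0$ | $\delta$ | $4$ | $1-2\delta$ | $3-\delta$ | $0$ |
| Capacity | $2U$ | $2U$ | $2U$ | $2U$ | $2U$ | $2U$ | $2U$ | $U+1$ | $5$ | $2$ |

All lower bounds are zero. The nonzero supplies are $s_4=U$, $s_5=1$, $s_6=5$ and $s_7=-U-6$. The initial list is $5,4,3,2,1,6,7$. The first phase consists of the following iterations, none of which involves a tie.

| Node | New price | Flow pushed |
|---|---|---|
| 5 | $2$ | 1 to node 7 |
| 4 | $2$ | $U$ to node 3 |
| 3 | $4-2\delta$ | $U$ to node 2 |
| 2 | $4-2\delta$ | $U$ to node 1 |
| 1 | $3-2\delta$ | $U$ to node 7 |
| 6 | $8$ | 5 to node 4 |
| 4 | $4$ | 5 to node 5 |
| 5 | $6-\delta$ | 1 to node 7 before the rise, then 4 to node 3 |
| 3 | $5-\delta$ | 4 to node 7 |

Now set $\varepsilon=1$. The minimal restart adds one unit to each of $(1,7)$ and $(3,7)$, and empties $(4,5)$. The set $Z=\{1,2,3,4\}$ then has total surplus 3. The positive surpluses in the network add up to 7, and no push increases this sum.

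The links $1\to2$, $2\to3$, $3\to4$ and $4\to1$ have slacks $2\delta$, $3\delta$, $\delta$ and $2\delta$. Each has residual capacity at least $U$. Every other residual link leaving a node of $Z$ has slack at least 1, and a link that becomes residual later does so with slack 2.

Suppose that fewer than $U/8$ operations of the second phase have been performed. Each push has moved at most 7 units, so the four links are still residual. Their slacks always add up to $8\delta$, so each price rise in $Z$ has been at most $8\delta$. Hence no node of $Z$ has risen by as much as 1, and no flow has left $Z$. The phase cannot have ended. It therefore needs at least $U/8=C/32$ operations. □

## 6. The auction algorithm

We state the auction algorithm for minimization. The *total* of object $j$ for person $i$ is $a_{ij}+p_j$. An unassigned person takes the object of least total, displacing its holder, and raises its price until its total exceeds the second least total by ε. We start from zero prices and use $\varepsilon=C/2,C/4,\dots$. Each phase begins with the empty assignment, and the lowest-numbered unassigned person always bids next.

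If every bid scans the bidder's arcs, the time is $O(N^3\log NC)$ [2, Section 6; 10, Theorem 24]. To reach $O(NA\log NC)$, the implementation in [2] gives each person a push list of the objects that were tied for second place at that person's last scan. A scan is avoided only if the list still has two valid entries.

Every bid raises a price by at least ε, so small rises are not the difficulty here. What is lost without divisibility is the supply of ties.

**Proposition 4.** *Let $K\ge4$ and $C\ge K^2$ be powers of two. There is an assignment problem with $N=6K+2$ nodes, $A=7K+1$ arcs and integer costs in $[0,C]$ on which the above algorithm takes $\Omega(N^3\log NC)$ time, whether it scans at every bid or uses the push lists of* [2].

**Proof.** The objects are $z_0,\dots,z_K$, and $x_k,y_k$ for $1\le k\le K$. The persons, in the order of their numbers, are:

- $d_K,\dots,d_1$, where $d_k$ can take $z_{k-1}$ at cost 0 or $z_k$ at cost $C$;
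- for each $k$, a pair of persons who can each take $y_k$ at cost 0 or $x_k$ at cost $C$;
- a *hub*, who can take $z_0$ at cost $C$ or any $x_k$ at cost $k-1$.

Let $\xi_k$ and $\zeta$ be the hub's totals for $x_k$ and $z_0$. We consider the $\log_2(C/K)$ phases with $\varepsilon\ge K$; in these, $K$ divides ε. We claim that each of them starts in the following state.

(a) For every person other than the hub, the total of the object of cost $C$ exceeds the other total by $2\varepsilon$.

(b) We have $\zeta=\min_k\xi_k+2\varepsilon$ and $\max_k\xi_k\le\min_k\xi_k+6\varepsilon$.

(c) The least of the hub's $K+1$ totals is unique, and the other $K$ are pairwise incongruent modulo $K$.

This is true of the first phase. Assume it for some phase.

*The opening bids.* Persons $d_K,\dots,d_1$ take $z_{K-1},\dots,z_0$, raising them by $3\varepsilon,6\varepsilon,\dots,3K\varepsilon$. In each pair, the first person takes $y_k$ and raises it by $3\varepsilon$. The second takes $x_k$ and raises it by $2\varepsilon$. Only the hub is now unassigned, (c) still holds, and

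$$\xi_k\le\zeta-3(K-2)\varepsilon\qquad\text{for all }k.\tag{6}$$

*The hub's bids.* Suppose that the hub bids for $x_k$, and let $\omega$ be its second least total. The displaced person takes $y_k$. That person's partner then takes $x_k$ back from the hub, raising it by a further $2\varepsilon$. The net effect is to replace the hub's least total by $\omega+3\varepsilon$. The new least total is $\omega$, so (c) is preserved. For the pair, the total of $x_k$ again exceeds that of $y_k$ by ε.

While $\omega\neq\zeta$, each such round increases the sum of the $K-1$ largest $\xi_k$ by exactly $3\varepsilon$. A round with $\omega=\zeta$ occurs only when these $K-1$ values all exceed $\zeta$. By (6), at least $(K-1)(K-2)$ rounds come before it.

*The end of the phase.* After the round with $\omega=\zeta$, every $\xi_k$ exceeds $\zeta$. By (6), each has been replaced at least once, and so is at most $\zeta+3\varepsilon$. The hub now takes $z_0$, which sets $\zeta=\min_k\xi_k+\varepsilon$ and preserves (c). Persons $d_1,\dots,d_K$ are displaced in turn. Each $d_k$ takes $z_k$, at a total that is ε above its total for $z_{k-1}$. The phase ends, and (a)–(c) hold with $\varepsilon/2$ in place of ε.

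By (c), the hub never sees a tie for second place. Its push list never has two entries, so each of its bids scans $K+1$ arcs. The number of arcs scanned is at least

$$(K+1)(K-1)(K-2)\log_2(C/K)=\Omega(N^3\log NC).\qquad\square$$

For these two implementations, the bound $O(N^3\log NC)$ is thus tight even on sparse problems, including its logarithmic factor. This does not contradict the cost-scaling result of [2]. It shows that a bound of $O(NA\log NC)$ under ε-scaling needs a further ingredient, such as rounded costs or a different way of finding the best objects.

## 7. Conclusions

Rounding and broadbanding are not what makes scaled ε-relaxation polynomial: restoring exact complementary slackness between phases is enough. They are, however, worth a factor of order $N^2$ in the worst-case time of a sweep phase. With the minimal restart, omitting both makes the method exponential. For the auction algorithm, push lists alone give no worst-case gain under ε-scaling.

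Three questions remain. First, Proposition 2 concerns a single phase, so the worst case of the whole method under the sweep implementation is located only between $\Omega(N^5)$ and $O(N^5\log NC)$. Second, our example is dense, and we have not shown that $O(NA^2)$ is tight at other densities. Third, the example exploits the sweep order, and we do not know whether some other node order achieves $O(N^3)$ time per phase without either safeguard.
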